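\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal row-wise error bounds for linear complementarity problems and the limits of Nekrasov-type recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for linear complementarity problems of Nekrasov and $B$-Nekrasov matrices are computed row by row, with a few numbers passed between the rows. We ask what any bound of this kind can achieve. When nothing is passed and the numbering of the unknowns plays no role, we find the best bound in closed form and classify, in every dimension, the maximal open row conditions for $P$-matrices. For dense random matrices $aI+\Xi/n$ whose off-diagonal entries are i.i.d.\ with finite eighth moment, no exchange of $o(n^2)$ bits improves on this bound asymptotically. If the entries are also symmetrically distributed, the number of bits needed to obtain any finite bound with high probability is $(R_*(a)+o(1))n^2$, where $R_*$ is given by a variational formula involving Shannon's rate-distortion function.
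\end{abstract}

\section{Introduction}

Let $M=[m_{ij}]\in\mathbb{R}^{n\times n}$, $n\ge2$, and $q\in\mathbb{R}^n$. The linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with
\[
x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0 .
\]
If all principal minors of $M$ are positive, that is, if $M$ is a $P$-matrix, there is exactly one solution $x^*$. Chen and Xiang \cite{CX} proved that then
\[
\|x-x^*\|_\infty\le\beta(M)\,\|\min\{x,Mx+q\}\|_\infty,\qquad
\beta(M)=\max_{d\in[0,1]^n}\|M_D^{-1}\|_\infty ,
\]
where $D={\rm diag}(d_i)$ and $M_D=I-D+DM$. We put $\beta(M)=\infty$ for all other matrices. The maximum is attained at one of the $2^n$ vertices \cite{DG}, and the analogous constant for absolute value equations is NP-hard to compute \cite{ZH}. Upper bounds have therefore been derived class by class: for $H$-matrices \cite{GP10}, $B$-matrices \cite{GP09}, Nekrasov and $B$-Nekrasov matrices \cite{GP14,GP16,LDL,DLBD}, $B_1$-matrices \cite{HLZ}, and many others.

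The bounds of Li, Dai and Li \cite{LDL} show the common pattern clearly. Each row is examined separately, and it learns only a few numbers about each earlier row. In this paper we study all bounds that follow such a pattern, and obtain three results.

\begin{enumerate}
\item Suppose that the rows exchange nothing and that the numbering of the unknowns is irrelevant. Then the best bound is a maximum over explicit $2\times2$ matrices (Theorem \ref{two}). The maximal open conditions of this kind that imply the $P$-property are parametrized by a simplex of dimension $\lfloor(n-1)/2\rfloor$. Strict diagonal dominance and the $B$-matrix condition are two of its points (Theorem \ref{class}).
\item Let the rows exchange $o(n^2)$ bits, in any order and with unlimited computation. On dense random matrices with i.i.d.\ off-diagonal entries of finite eighth moment, this asymptotically gains nothing over Theorem \ref{two} (Theorem \ref{zero}).
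\item For symmetrically distributed entries we determine, to first order, the number of bits needed to go beyond diagonal dominance (Theorem \ref{rate}). Treating the two triangles of the matrix differently, as the Nekrasov recursion does, can save up to half of these bits, and never more.
\end{enumerate}

The third result rests on a structural fact (Theorem \ref{unknown}). For dense matrices, whatever a row-wise proof of the $P$-property leaves undetermined must nearly be an $H$-matrix.

The closest earlier work on the first result is by Carnicer, Goodman and Pe\~na \cite{CGP}. They studied weakest linear conditions on the rows that force a positive determinant, showed that diagonal dominance and the $B$-matrix condition are of this kind, and gave a classification for $n=3$. Criteria that use only the moduli of the entries were settled by Camion and Hoffman \cite{CH}. Quadratic communication bounds are known for deciding singularity exactly in the worst case \cite{CS}. Our lower bounds concern sufficient conditions, and typical matrices for which $\beta$ stays bounded.

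Throughout, $N=\{1,\dots,n\}$, $e=(1,\dots,1)^T$, $1_S$ is the indicator vector of $S$, $\rho$ is the spectral radius, and $\langle M\rangle$ is the comparison matrix. Standard facts on nonnegative matrices and $M$-matrices can be found in \cite{BP}.

\section{Error bounds for linear complementarity problems from separate rows}

Let $r_i^+=\max\{0,m_{ij}:j\ne i\}$ and $B^+=[b_{ij}]=[m_{ij}-r_i^+]$. The matrix $M$ is a $B$-matrix if the mean of each row is positive and exceeds every off-diagonal entry of that row. The following bounds are known.

\begin{theorem}[\cite{GP09,GP10}]\label{old}
If $M$ is strictly diagonally dominant with positive diagonal, or if $M$ is a $B$-matrix, then, respectively,
\[
\beta(M)\le\max_{i}\frac1{\min\{m_{ii}-\sum_{j\ne i}|m_{ij}|,1\}},\qquad
\beta(M)\le\max_{i}\frac{n-1}{\min\{b_{ii}-\sum_{j\ne i}|b_{ij}|,1\}} .
\]
\end{theorem}

The \emph{type} of a row consists of its diagonal entry and the multiset of its off-diagonal entries. Both bounds have the form $\max_if(m_i)$, where $m_i$ is the type of row $i$. Neither hypothesis contains the other. To find the best bound of this form we use the following lemma.

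\begin{lemma}\label{adm}
Call $x$ admissible for $M$ if $\min\{x,Mx\}\le e$ and $\max\{x,Mx\}\ge-e$. Then $\beta(M)$ is the supremum of $\|x\|_\infty$ over all admissible $x$. In particular, if $x\neq0$ and $x_i(Mx)_i\le0$ for all $i$, then $M$ is not a $P$-matrix.
\end{lemma}

\begin{proof}
Admissibility says that each segment between $x_i$ and $(Mx)_i$ meets $[-1,1]$, that is, $\|M_Dx\|_\infty\le1$ for some $D$. The function $\det M_D$ is affine in each $d_i$, equals $1$ at $d=0$, and takes the principal minors as its other vertex values. Hence $M$ is a $P$-matrix exactly when no $M_D$ is singular, and the first assertion follows. In the second, every multiple of $x$ is admissible.
\end{proof}

For a type $c$, let $\sigma(c)$ be its row sum and $s_k(c)$ the sum of its $k$ largest off-diagonal entries. For two types and $1\le k\le n-1$, put
\[
A_k(c,c')=\begin{bmatrix}\sigma(c)-s_{n-k}(c)&s_{n-k}(c)\\ s_k(c')&\sigma(c')-s_k(c')\end{bmatrix}.
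\]
For a $2\times2$ $P$-matrix $A$, the largest value of $\|A_D^{-1}\|_\infty$ with $d\in\{0,1\}^2$ is
\[
\psi(A)=\max\left\{1,\ \frac{1+|a_{12}|}{a_{11}},\ \frac{1+|a_{21}|}{a_{22}},\ \frac{a_{22}+|a_{12}|}{\det A},\ \frac{a_{11}+|a_{21}|}{\det A}\right\}.
\]
We put $\psi(A)=\infty$ if $A$ is not a $P$-matrix.

\begin{theorem}\label{two}
For every $M\in\mathbb{R}^{n\times n}$,
\begin{equation}\label{star}
\beta(M)\le\beta^*(M):=\max_{i,j\in N}\ \max_{1\le k\le n-1}\psi\big(A_k(m_i,m_j)\big).
\end{equation}
Moreover, $\beta(M')=\beta^*(M)$ for some $M'\in\mathbb{R}^{n\times n}$ all of whose row types occur in $M$.
\end{theorem}

\begin{proof}
To prove (\ref{star}), let $K=\beta^*(M)$ be finite. Let $C$ consist of the types of $M$ and the type of a row of $I$. By the definition of $\psi$, each $A_k(c,c')$ with $c,c'\in C$ is a $P$-matrix whose inverse has norm at most $K$. Since $A_k(c,c)e=\sigma(c)e$, we have $\sigma(c)>0$ and $1/\sigma(c)\le K$.

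Let $x$ be admissible. Renumber so that $x_1\ge\dots\ge x_n$, and put $\lambda_k=x_k-x_{k+1}\ge0$. As in the theory of Dobrushin's coefficient \cite{Do}, we use only the two extreme rows. Let $c$ be the first row of $I$ or of $M$, chosen so that $cx\le1$. Let $c'$ be the last row of $I$ or of $M$, chosen so that $c'x\ge-1$. Write $\sigma=\sigma(c)$, $\sigma'=\sigma(c')$ and
\[
\alpha_k=\frac{s_{n-k}(c)}{\sigma},\qquad \alpha_k'=\frac{s_k(c')}{\sigma'},\qquad
g_k=1-\alpha_k-\alpha_k'=\frac{\det A_k(c,c')}{\sigma\sigma'}>0 .
\]
From
\[
x=x_1e-\sum_k\lambda_k1_{\{k+1,\dots,n\}}=x_ne+\sum_k\lambda_k1_{\{1,\dots,k\}}
\]
we obtain
\[
x_1\le\frac1\sigma+\sum_k\lambda_k\alpha_k,\qquad -x_n\le\frac1{\sigma'}+\sum_k\lambda_k\alpha_k' .
\]
Adding these gives $\sum_k\lambda_kg_k\le\tau:=1/\sigma+1/\sigma'$. Therefore
\[
x_1\le\max\left\{\frac1\sigma,\ \max_k\Big(\frac1\sigma+\frac{\tau\alpha_k}{g_k}\Big)\right\}.
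\]
The number $1/\sigma+\tau\alpha_k/g_k$ is the first component of $A_k(c,c')^{-1}(1,-1)^T$. Hence $x_1\le K$. The vector $-x$ is also admissible, so (\ref{star}) follows from Lemma \ref{adm}.

Now let $i,j,k$ attain the maximum in (\ref{star}), finite or not, and let $S=\{1,\dots,k\}$. Give each row of $M'$ in $S$ the type $m_i$, with its $n-k$ largest off-diagonal entries outside $S$. Give each other row the type $m_j$, with its $k$ largest off-diagonal entries in $S$. Then $M'$ acts on the vectors $z_11_S+z_21_{N\setminus S}$ as $A_k(m_i,m_j)$ acts on $z$. By Lemma \ref{adm},
\[
\beta^*(M)\le\beta(A_k(m_i,m_j))\le\beta(M')\le\beta^*(M')\le\beta^*(M). \qedhere
\]
\end{proof}

The bound (\ref{star}) takes $O(n^3)$ operations. It is never larger than the bounds of Theorem \ref{old}, because of the following optimality.

\begin{corollary}
Let $f$ be a function of types, with the value $\infty$ allowed, such that $\beta(M)\le\max_if(m_i)$ for all $M\in\mathbb{R}^{n\times n}$. Then $\beta^*(M)\le\max_if(m_i)$ for all $M$.
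\end{corollary}

\begin{proof}
Apply the hypothesis to $M'$.
\end{proof}

We next classify the underlying conditions. A \emph{row test} is a set $\T=C_1\times\dots\times C_n$ of matrices, where $C_i\subset\mathbb{R}^n$ is a Borel set of permitted $i$th rows. It is \emph{valid} if it consists of $P$-matrices. For a test containing $I$, validity is the same as positivity of all its determinants, since a principal minor of $M$ is the determinant of a mixture of rows of $M$ and $I$. A test is \emph{label-free} if it is invariant under simultaneous permutations of rows and columns. Such a test is given by one set of permitted types.

Let $p=\lfloor(n-1)/2\rfloor$ and
\begin{equation}\label{simplex}
0\le t_1\le\dots\le t_p\le1/n .
\end{equation}
For $k\le p$ put $\theta_{n-k}=(n-k)t_k$ and $\theta_k=1-\theta_{n-k}$. For even $n$ put $\theta_{n/2}=1/2$. Let $\T_t$ be the test that permits the types with
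\[
\sigma(c)>0,\qquad s_k(c)<\theta_k\,\sigma(c)\quad(1\le k\le n-1).
\]

\begin{theorem}\label{class}
Every $\T_t$ is an open, valid, label-free row test, and every open, valid, label-free row test is contained in some $\T_t$. If $\T_t\subset\T_{t'}$, then $t=t'$.
\end{theorem}

\begin{proof}
By Theorem \ref{two}, a label-free test is valid exactly when $A_k(c,c')$ is a $P$-matrix for all $k$ and all permitted $c,c'$. This means that
\begin{equation}\label{crit}
\sigma(c)>0,\qquad \frac{s_k(c)}{\sigma(c)}<1,\qquad \frac{s_{n-k}(c)}{\sigma(c)}+\frac{s_k(c')}{\sigma(c')}<1 .
\end{equation}
Since $\theta_k\le1$ and $\theta_k+\theta_{n-k}=1$, the open test $\T_t$ is valid.

Let $\T$ be a nonempty, open, valid, label-free test, and let $f_k$ be the supremum of $s_k/\sigma$ over its types. This supremum is not attained, because a small amount can be moved from the diagonal to the largest off-diagonal entry. By (\ref{crit}), $f_k\le1$ and $f_k+f_{n-k}\le1$. Also $f_k/k$ is nonincreasing, since $s_k/k$ is. For $k\le p$ it follows that
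\[
\frac{n}{n-k}\,f_{n-k}\le f_k+f_{n-k}\le1 .
\]
Thus $t_k=\max\{0,f_{n-k}\}/(n-k)$ satisfies (\ref{simplex}). For this $t$ we have $f_k\le\theta_k$ for every $k\le n-1$, and so $\T\subset\T_t$.

For any $t$, the sequence $\theta_k/k$ is nonincreasing. Indeed, it equals $\frac1n+(\frac1n-t_k)\frac{n-k}k$ for $k<n/2$, equals $\frac1n$ for $k=n/2$, and equals $t_{n-k}$ for $k>n/2$. Hence $\T_t$ permits the row with sum $1$ in which $k$ off-diagonal entries equal $\theta_k/k-\eps$ and the others are sufficiently negative. So $f_k=\theta_k$ for $\T_t$. An inclusion $\T_t\subset\T_{t'}$ now gives $\theta_k\le\theta_k'$ for all $k$, and $\theta_k+\theta_{n-k}=1=\theta'_k+\theta'_{n-k}$ forces equality.
\end{proof}

The choice $t_k=1/(2n-2k)$ gives $\theta_k=1/2$, which is strict diagonal dominance with positive diagonal. The vertex $t_k=1/n$ gives $\theta_k=k/n$, which is the $B$-matrix condition.

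\begin{example}
Consider
\[
M=\begin{bmatrix}4&2&1&1&0\\0&4&1&2&1\\1&1&4&0&2\\2&0&1&4&1\\1&2&0&1&4\end{bmatrix}.
\]
Here $\langle M\rangle e=0$ and $B^+e=-2e$. So $M$ is not an $H$-matrix, and it is neither Nekrasov nor $B$-Nekrasov in any ordering. Every row has $\sigma=8$ and $(s_1,\dots,s_4)=(2,3,4,4)$. Up to a permutation, the matrices in (\ref{star}) are
\[
\begin{bmatrix}4&4\\2&6\end{bmatrix}\quad\mbox{and}\quad\begin{bmatrix}4&4\\3&5\end{bmatrix},
\]
and Theorem \ref{two} gives $\beta(M)\le5/4$. Equality holds at $d=(1,0,0,0,0)^T$.
\end{example}

\section{Error bounds for linear complementarity problems from Nekrasov-type recursions}

For a matrix $A$ with positive diagonal, define recursively
\[
h_i(A)=\sum_{j<i}\frac{|a_{ij}|}{a_{jj}}h_j(A)+\sum_{j>i}|a_{ij}|,\qquad
\eta_i(A)=1+\sum_{j<i}\frac{|a_{ij}|}{\min\{a_{jj},1\}}\eta_j(A).
\]
Such an $A$ is a Nekrasov matrix if $a_{ii}>h_i(A)$ for all $i$. The matrix $M$ is a $B$-Nekrasov matrix if $B^+$ is a Nekrasov matrix with positive diagonal.

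\begin{theorem}[{\cite[Theorems 2 and 4]{LDL}}]\label{ldl}
If $A$ is a Nekrasov matrix with positive diagonal, then
\[
\beta(A)\le\nu(A):=\max_i\frac{\eta_i(A)}{\min\{a_{ii}-h_i(A),1\}} .
\]
If $M$ is a $B$-Nekrasov matrix, then $\beta(M)\le(n-1)\nu(B^+)$.
\end{theorem}

These bounds escape Section 2. For instance, the Nekrasov matrix in \cite[Example 1]{LDL} has a negative row sum, so it passes no valid label-free test. We need a framework that covers every recursion of this kind.

A \emph{scheme with $b$ bits} is a list of at most $2^b$ valid row tests, with no symmetry required. It \emph{accepts} $M$ if $M$ lies in one of them. Its bound is
\[
F(M)=\min\{\beta(\T):M\in\T,\ \T\mbox{ in the list}\},\qquad \beta(\T)=\sup_{M'\in\T}\beta(M'),
\]
with $F(M)=\infty$ if $M$ is not accepted.

To see the scope of this definition, give each row to its own processor. Let the processors broadcast at most $b$ bits in total, in any number of sweeps, and let a correct bound be read from these bits. The matrices that produce a given transcript form a row test; this is the rectangle property of communication protocols \cite{KN}. The transcripts with a finite output thus give a scheme with $b$ bits whose bound is at least as good. The classical bounds pass real numbers, but few digits matter.

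\begin{proposition}\label{few}
Let $K,L\ge1$ and $0<\eps\le1$. Let $\mathcal A$ be the set of nonsingular $M$-matrices $A$ with $\|A\|_\infty\le L$ and $\beta(A)\le K$. There is a scheme with $1+n\log_2(2KL/\eps)$ bits such that
\begin{align*}
F(M)&\le(1+\eps)\beta(\langle M\rangle)&&\mbox{if $\langle M\rangle\in\mathcal A$ and all $m_{ii}>0$,}\\
F(M)&\le(1+\eps)(n-1)\beta(B^+)&&\mbox{if $B^+\in\mathcal A$.}
\end{align*}
\end{proposition}

\begin{proof}
For each $v\in[1,2K]^n$ whose entries are multiples of $\eps/L$, list the two row tests
\[
\{M:\ m_{ii}>0\mbox{ for all }i,\ \langle M\rangle v\ge e\},\qquad\{M:\ B^+v\ge e\}.
\]
In the first, $\langle M_D\rangle v\ge e$. Hence $|M_D^{-1}|e\le\langle M_D\rangle^{-1}e\le v$, and $\beta(M)\le\|v\|_\infty$. In the second we argue as in \cite{GP09}. We have $M_D=(B^+)_D(I+ue^T)$ with $u\ge0$, and $(I+ue^T)^{-1}=I-ue^T/(1+e^Tu)$ has norm at most $n-1$. Hence $\beta(M)\le(n-1)\|v\|_\infty$.

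For $A\in\mathcal A$, let $w-e$ solve LCP$(A,Ae-e)$. Then $\min\{w,Aw\}=e$, so $\|w\|_\infty\le\beta(A)$ by Lemma \ref{adm}. Rounding $(1+\eps)w$ down to multiples of $\eps/L$ gives a listed $v$ with $Av\ge e$ and $\|v\|_\infty\le(1+\eps)\beta(A)$.
\end{proof}

A bound for $\beta(M)$ that depends only on the diagonal and on the moduli of the other entries is at least $\beta(\langle M\rangle)$. So, when $K$, $L$ and $1/\eps$ are polynomial in $n$, a scheme with $O(n\log n)$ bits matches every such bound, and both bounds of Theorem \ref{ldl}, within a factor $1+\eps$.

We now test schemes on random matrices. Let $a>0$ and let $\xi$ be a real random variable with $\E\xi^8<\infty$. Put
\[
M_n=aI+\frac1n\,\Xi ,
\]
where $\Xi=[\xi_{ij}]$ has zero diagonal and its other entries are independent copies of $\xi$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

Call a matrix \emph{$L$-bounded} if its diagonal is zero and each row has Euclidean norm at most $L\sqrt n$. For a vector $y$ with this norm bound, the Cauchy--Schwarz inequality gives
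\begin{equation}\label{cs}
\frac1n\sum_{j\in J}|y_j|\le L\sqrt{|J|/n}\qquad(J\subset N).
\end{equation}
Let $Q$ be the quantile function of $\xi$, and let $\sigma=a+\E\xi$. For $0\le p\le1$ put
\[
G(p)=\int_{1-p}^1Q(u)\,du,\qquad
A(p)=\begin{bmatrix}\sigma-G(1-p)&G(1-p)\\G(p)&\sigma-G(p)\end{bmatrix}.
\]
Two lemmas are needed.

\begin{lemma}[{\cite[Proposition 2.1.1]{Ta}}]\label{blow}
Let $Y$ be a random vector with at most $n$ independent, identically distributed coordinates, and let $d_H$ be the Hamming distance. For each Borel set $X$ and $t\ge0$,
\[
\Prob(Y\in X)\,\Prob(d_H(Y,X)\ge t)\le\exp(-t^2/n).
\]
\end{lemma}

\begin{lemma}\label{lln}
Let $L^2=1+\E\xi^2$. With high probability $\Xi$ is $L$-bounded. The row types $m_i$ of $M_n$ satisfy $\max_{i,k}|s_k(m_i)-G(k/n)|\to0$ in probability.
\end{lemma}

\begin{proof}
A mean of $n$ i.i.d.\ variables with finite fourth moment deviates from its expectation by a fixed amount with probability $O(n^{-2})$. Laws of large numbers for such variables therefore hold in all rows at once. This gives the first claim.

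Write $\xi_{ij}=Q(U_{ij})$ with $U_{ij}$ uniform on $(0,1)$. For fixed $p$, the indices $j$ with $U_{ij}>1-p$ carry the largest off-diagonal entries of row $i$. There are $pn+o(n)$ of them, and their sum is $nG(p)+o(n)$. By (\ref{cs}), $|s_k-s_l|\le L\sqrt{|k-l|/n}$. Since $G$ is continuous, a finite grid of values of $p$ gives the second claim.
\end{proof}

Write $\xi^\pm=\max\{\pm\xi,0\}$, and put
\[
a_0=\max\{\E|\xi-Q(1/2)|,\ \E\xi^-\},\qquad \beta_0=\max_{0\le p\le1}\psi(A(p)).
\]
Deviations from a median also occur as Gershgorin radii for multiple eigenvalues \cite{BS}.

\begin{theorem}\label{zero}
Consider any sequence of schemes with $o(n^2)$ bits, with bounds $F_n$.
\begin{enumerate}
\item[(i)] If $a>a_0$, then $\beta_0<\infty$ and $\beta^*(M_n)\to\beta_0$ in probability. For each $\eps>0$, with high probability $F_n(M_n)>\beta_0-\eps$.
\item[(ii)] If $a<a_0$, then with high probability $M_n$ is not accepted.
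\end{enumerate}
\end{theorem}

\begin{proof}
The function $G$ is concave with maximum $\E\xi^+$, and
\[
G(p)+G(1-p)\le2G(1/2)=\E\xi+\E|\xi-Q(1/2)| .
\]
Also $\det A(p)=\sigma(\sigma-G(p)-G(1-p))$. So for $a>a_0$ every $A(p)$ is a $P$-matrix. As $\psi$ is continuous on $P$-matrices, Lemma \ref{lln} gives $\beta^*(M_n)\to\beta_0<\infty$.

Suppose that one of the remaining assertions fails. Then, along a subsequence, some listed test $\T$ satisfies
\[
\Prob(M_n\in\T,\ \Xi\mbox{ is $L$-bounded})\ge2^{-\eta^2n^2},
\]
where $\eta=\eta_n\to0$. In case (i) we also have $\beta(\T)\le\beta_0-\eps$. We may take $\eta\ge n^{-1/2}$. The displayed event is a product of events $X_i$ concerning the separate rows of $\Xi$. Hence $J=\{i:\Prob(X_i)<2^{-\eta n}\}$ has at most $\eta n$ elements. For $i\notin J$, Lemma \ref{blow} shows that a random row is within Hamming distance $2\sqrt\eta\,n$ of $X_i$, except with probability at most $\exp(-3\eta n)=o(1/n)$.

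Fix $p\in(0,1)$. Take independent uniform variables $U_1,\dots,U_n$ and put
\[
S=\{j:U_j\le p\},\qquad y_j=Q(U_j),\qquad y_j'=Q(1-U_j).
\]
Each of $y,y'$ is a sample from the law of $\xi$. We can therefore fix the $U_j$ so that the following hold.
\begin{itemize}
\item For every $i\notin J$, both $y$ and $y'$ are within Hamming distance $2\sqrt\eta\,n+1$ of $X_i$.
\item Both vectors have norm at most $L\sqrt n$ and sum $n\E\xi+o(n)$.
\item $|S|=pn+o(n)$, $\sum_{j\notin S}y_j=nG(1-p)+o(n)$ and $\sum_{j\in S}y_j'=nG(p)+o(n)$.
\end{itemize}
Build $M\in\T$ by choosing from $X_i$ a row close to $y$ if $i\in S\setminus J$, a row close to $y'$ if $i\notin S\cup J$, and any row if $i\in J$. For fixed $z\in\mathbb{R}^2$, let $x=z_11_{S\setminus J}+z_21_{N\setminus(S\cup J)}$. By (\ref{cs}), uniformly in $i$,
\[
(Mx)_i=\begin{cases}(A(p)z)_1+o(1),&i\in S\setminus J,\\ (A(p)z)_2+o(1),&i\notin S\cup J.\end{cases}
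\]

In case (i), choose $p$ and a vector $z$ admissible for $A(p)$ with $\|z\|_\infty>\beta_0-\eps/2$. Then $(1-o(1))x$ is admissible for $M$, which contradicts $\beta(\T)\le\beta_0-\eps$.

In case (ii), if $a<\E|\xi-Q(1/2)|$, take $p=1/2$ and $z=(1,-1)^T$. Then $A(p)z$ is a negative multiple of $z$. If $a<\E\xi^-$, take $p$ with $G(1-p)>\sigma$ and $z=(1,0)^T$. Either way, $x\ne0$ and $x_i(Mx)_i\le0$ for all $i$ when $n$ is large. By Lemma \ref{adm} this contradicts the validity of $\T$.
\end{proof}

If $\xi$ is symmetrically distributed and $\mu=\E|\xi|$, then $a_0=\mu$. For $a>\mu$, Theorem \ref{old} gives $\psi(A(p))\le1/\min\{a-\mu,1\}$, with equality at $p=1/2$. So in this case no scheme with $o(n^2)$ bits is asymptotically better than the diagonal dominance bound. For other laws Theorem \ref{two} can do much more than the classical bounds.

\begin{example}
Let $\xi$ be uniform on $[0,1]$. All row sums of $\langle M_n\rangle$ and of $B^+$ tend to $a-1/2$. For $a<1/2$, with high probability, $M_n$ is therefore not an $H$-matrix and Theorem \ref{ldl} applies in no ordering. However, $a_0=1/4$. For $a=1/3$ we have $G(p)=p-p^2/2$ and
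\[
\beta_0=\max_{0\le u\le1/2}\frac{1+6u/5}{1/12+u^2}=6+\frac{12\sqrt7}5\approx12.35 .
\]
The bound (\ref{star}) tends to this value, and no scheme with $o(n^2)$ bits has a smaller limit.
\end{example}

\section{Error bounds for linear complementarity problems beyond $H$-matrices}

Criteria based on the moduli of the off-diagonal entries cannot reach $P$-matrices outside the class of $H$-matrices, since they cannot distinguish $M$ from $\langle M\rangle$. Theorem \ref{zero} indicates that using the signs is expensive. We now find the exact cost.

The first step holds for an arbitrary distribution. Order the entries of a random matrix $\Xi$ lexicographically. Let $\hat\xi_{ij}$ be a median of the conditional law of $\xi_{ij}$ given the preceding entries, and put
\[
\delta_{ij}=\E|\xi_{ij}-\hat\xi_{ij}| .
\]
Thus $\delta_{ij}$ measures how undetermined $\xi_{ij}$ is. The proof below estimates the maximum of a random linear form over a set of rows. Barvinok and Samorodnitsky \cite{BaS} related such maxima to the size of a set, and Weissman and Merhav \cite{WM} related sequential prediction to rate-distortion theory.

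\begin{theorem}\label{unknown}
For $a,L,\eps>0$ there are $K$ and $n_0$ with the following property. Let $\Xi$ be an $L$-bounded random matrix of order $n\ge n_0$, with any distribution, such that $aI+\Xi/n$ lies almost surely in one valid row test $\T$. Then there is $w\in[1,K]^n$ with
\begin{equation}\label{hm}
\frac1n\sum_j\delta_{ij}w_j\le(a+\eps)w_i\qquad(i\in N).
\end{equation}
\end{theorem}

\begin{proof}
Let $X_i$ be the set of $i$th rows of those $L$-bounded matrices $Y$ for which $aI+Y/n\in\T$. For $v\ge0$ and $\omega\in\{-1,1\}^n$ put
\[
f_i(\omega)=\sup_{y\in X_i}\sum_jy_j\omega_jv_j .
\]
We first show that, for large $n$, some $\omega$ satisfies
\begin{equation}\label{width}
\min\{f_i(\omega),f_i(-\omega)\}\ge\sum_j\delta_{ij}v_j-5L\|v\|_\infty n^{5/6}\qquad(i\in N).
\end{equation}

Generate $\Xi$ entry by entry as $\xi_{ij}=Q_{ij}(U_{ij})$. Here the $U_{ij}$ are independent and uniform, and $Q_{ij}$ is the conditional quantile function given the preceding entries. We may take $\hat\xi_{ij}=Q_{ij}(1/2)$. For fixed $i$, the signs $\omega_j={\rm sign}(U_{ij}-1/2)$ are independent and uniform, and $\omega_j$ is independent of $\hat\xi_{ij}$. Therefore
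\[
\E(\xi_{ij}\omega_j)=\E\big((\xi_{ij}-\hat\xi_{ij})\omega_j\big)=\delta_{ij}.
\]
Row $i$ of $\Xi$ lies in $X_i$. Hence the mean of $f_i$ over $\{-1,1\}^n$ is at least $\sum_j\delta_{ij}v_j$.

By (\ref{cs}), changing at most $n^{2/3}$ signs changes $f_i$ by at most $2L\|v\|_\infty n^{5/6}$. By Lemma \ref{blow}, $f_i$ is within this amount of its median outside a set of probability $4\exp(-n^{1/3})$. Since $|f_i|\le L\|v\|_\infty n$, its mean and median differ by at most $3L\|v\|_\infty n^{5/6}$ for large $n$. A union bound over $i$ and $\pm\omega$ gives (\ref{width}).

Put $\Delta=[\delta_{ij}/n]$. Since $\delta_{ij}\le\E|\xi_{ij}|$, the matrix $[\delta_{ij}]$ is $L$-bounded. Choose an integer $m\ge2$ with
\[
(a+\eps)(1-1/m)-2L/\sqrt m\ge a+\eps/2 ,
\]
and let $K=m^m$. Monotone iteration from $e$ yields $w\in[1,K]^n$ with
\[
w=\min\{Ke,\ e+\Delta w/(a+\eps)\}.
\]
If $\|w\|_\infty<K$, then (\ref{hm}) holds.

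Suppose that $\|w\|_\infty=K$. One of the intervals $[m^{l-1},m^l)$, $1\le l\le m$, contains at most $n/m$ of the $w_j$. Let $\tau=m^l$. Put $v_j=w_j$ if $w_j\ge\tau$ and $v_j=0$ otherwise, so that $v\neq0$. By (\ref{cs}),
\[
(\Delta(w-v))_i\le L\tau/m+L\tau/\sqrt m\le2L\tau/\sqrt m .
\]
Whenever $v_i>0$ we have $v_i\ge\tau\ge m$, and thus
\[
(\Delta v)_i\ge(a+\eps)(v_i-1)-2L\tau/\sqrt m\ge(a+\eps/2)v_i .
\]
Take $\omega$ from (\ref{width}) and put $x_j=\omega_jv_j$. If $5LKn^{-1/6}<\eps/2$, then for each $i$ with $v_i>0$ there is $y\in X_i$ with
\[
-\frac{\omega_i}n\sum_jy_jx_j>av_i .
\]
Use these rows, and arbitrary rows from $X_i$ for the other $i$. The resulting matrix $M\in\T$ satisfies $x_i(Mx)_i\le0$ for all $i$. This contradicts Lemma \ref{adm}.
\end{proof}

It follows that the class of $H$-matrices is a barrier for arbitrary $L$-bounded patterns of moduli, including patterns with a heavy lower triangle.

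\begin{corollary}\label{signs}
For $a,L,\eps>0$ there are $c>0$ and $n_0$ with the following property. Let $\Gamma=[\gamma_{ij}]\ge0$ be $L$-bounded of order $n\ge n_0$, with $\rho(\Gamma/n)\ge a+\eps$. Let $\Xi$ be obtained by giving its entries independent uniform signs. Then a scheme with $b$ bits accepts $aI+\Xi/n$ with probability at most $2^{b-cn^2}$.
\end{corollary}

\begin{proof}
Suppose that a valid test has probability at least $2^{-cn^2}$, and condition on it. Let $u_{ij}$ be the expected modulus of the conditional mean of ${\rm sign}\,\xi_{ij}$ given the preceding entries. Then $\delta_{ij}=\gamma_{ij}(1-u_{ij})$. The chain rule for relative entropy and Pinsker's inequality give $\sum u_{ij}^2\le2cn^2$. So $J=\{i:\sum_ju_{ij}^2>\sqrt c\,n\}$ has at most $2\sqrt c\,n$ elements.

Take $w$ and $K$ from Theorem \ref{unknown} with $\eps/2$ in place of $\eps$. Put $T=LK/a$ and $w'=w+T1_J$. By the Cauchy--Schwarz inequality,
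\[
\frac1n(\Gamma w')_i\le\begin{cases}(a+\eps/2)w_i+L(K+2T)c^{1/4},&i\notin J,\\ aT+2LTc^{1/4},&i\in J.\end{cases}
\]
For small $c$ both values are less than $(a+\eps)w_i'$. This contradicts $\rho(\Gamma/n)\ge a+\eps$. A union bound over the list finishes the proof.
\end{proof}

In contrast, if $\rho(\Gamma/n)<a$, then all sign patterns give $H$-matrices and a single valid test contains them.

We return to $M_n$. From now on $\xi$ is symmetrically distributed, $\E\xi^8<\infty$ and $\mu=\E|\xi|$. Its rate-distortion function for the absolute error is
\[
R(\delta)=\inf\{I(\xi;\zeta):\ \E|\xi-\zeta|\le\delta\},\qquad\delta>0,
\]
where $I(\xi;\zeta)$ is the mutual information in bits. We use the following classical facts.

\begin{lemma}[\cite{Be,Cs}]\label{rd}
The function $R$ is finite, convex and nonincreasing, and $R(\delta)=0$ exactly for $\delta\ge\mu$. For every $\delta>0$:
\begin{enumerate}
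\item[(a)] For $\eps>0$ and all large $k$, there is a set of at most $2^{k(R(\delta)+\eps)}$ points of $\mathbb{R}^k$ whose expected $\ell_1$-distance from a vector of $k$ independent copies of $\xi$ is at most $k(\delta+\eps)$.
\item[(b)] $R(\delta)$ is the supremum of $\E f(\xi)-\lambda\delta$ over all $\lambda\ge0$ and all $f$ with $\E|f(\xi)|<\infty$ such that $\E\,2^{f(\xi)-\lambda|\xi-y|}\le1$ for every $y\in\mathbb{R}$.
\end{enumerate}
\end{lemma}

A \emph{profile} consists of positive weights $p_1,\dots,p_m$ with sum $1$ and a positive $m\times m$ matrix $[\gamma_{st}]$, for some $m\ge1$. It describes a partition of the matrix into blocks, in which block $(s,t)$ of $\Xi$ is disclosed up to a mean error $\gamma_{st}$. Define
\begin{equation}\label{rstar}
R_*(a)=\inf\Big\{\sum_{s,t}p_sp_tR(\gamma_{st}):\ \rho\big([\gamma_{st}p_t]\big)\le a\Big\},
\end{equation}
the infimum being over all profiles. We call the sum the \emph{cost} of the profile.

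\begin{lemma}\label{cont}
The function $R_*$ is continuous on $(0,\infty)$, and
\[
\tfrac12R(a)\le R_*(a)\le R(a).
\]
Each profile in (\ref{rstar}) with a symmetric matrix $[\gamma_{st}]$ costs at least $R(a)$.
\end{lemma}

\begin{proof}
Let $\E|\xi-\zeta|\le\delta$, and let $Z$ be an integer nearest to $(\xi-\zeta)/\delta$. Then $|\xi-\zeta-\delta Z|\le\delta/2$ and $\E|Z|\le3/2$. Comparison with the law $2^{-|z|}/3$ shows that the entropy of $Z$ is at most $\E|Z|+\log_23<4$. Hence $R(\delta/2)\le R(\delta)+4$. By convexity, $R((1-\eps)\delta)\le R(\delta)+8\eps$ for $0\le\eps\le1/2$. Scaling profiles now gives
\[
R_*(a)\le R_*((1-\eps)a)\le R_*(a)+8\eps ,
\]
which proves continuity.

The upper bound is the case $m=1$. For any profile in (\ref{rstar}), let $\gamma'_{st}=\min\{\gamma_{st},\gamma_{ts}\}$. Then
\[
a\ge\rho\big([\sqrt{p_s}\,\gamma'_{st}\sqrt{p_t}]\big)\ge\sum p_sp_t\gamma'_{st}.
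\]
Jensen's inequality gives $\sum p_sp_tR(\gamma'_{st})\ge R(a)$. This proves the last assertion. The lower bound follows because $R(\gamma_{st})+R(\gamma_{ts})\ge R(\gamma'_{st})$.
\end{proof}

\begin{theorem}\label{rate}
Let $\xi$ be symmetrically distributed with $\E\xi^8<\infty$, and let $a>0$.
\begin{enumerate}
\item[(i)] If $r<R_*(a)$, then every sequence of schemes with $rn^2$ bits accepts $M_n$ with probability tending to $0$.
\item[(ii)] If $r>R_*(a)$, then there are a constant $C$ and schemes with $rn^2$ bits such that $F_n(M_n)\le C$ with high probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L^2=1+\E\xi^2$.

(i) Fix $\eps>0$. Take $K$ from Theorem \ref{unknown} and an integer $m$ with $(1+\eps)^m>K$. For each positive multiple $\gamma$ of $\eps/K$, choose a pair $(f_\gamma,\lambda_\gamma)$ as in Lemma \ref{rd}(b) with
\[
\E f_\gamma(\xi)-\lambda_\gamma\gamma\ge R(\gamma)-\eps .
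\]
For $\gamma\ge\mu$ take the pair $(0,0)$, so that only finitely many pairs occur. Let $\mathcal E$ be the event that $\Xi$ is $L$-bounded and that
\begin{equation}\label{typ}
\sum_{i\in S,\ j\in S',\ i\ne j}f_\gamma(\xi_{ij})\ge|S||S'|\,\E f_\gamma(\xi)-\frac{\eps n^2}{m^2}
\end{equation}
for all these $\gamma$ and all $S,S'\subset N$.

This event has high probability. For a bounded function, (\ref{typ}) follows from Hoeffding's inequality and a union bound over the $4^n$ pairs of sets. An integrable function is a bounded function plus a remainder of arbitrarily small mean modulus. The sum of the moduli of the remainder over all entries is controlled by the law of large numbers.

Let $\T$ be a valid test with $\pi=\Prob(\{M_n\in\T\}\cap\mathcal E)>0$. Apply Theorem \ref{unknown} to the law of $\Xi$ conditioned on this event, and write $\E'$ for the corresponding expectation. Put
\[
v_s=(1+\eps)^{s-1},\qquad N_s=\{i:v_s\le w_i<v_{s+1}\},\qquad p_s=|N_s|/n ,
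\]
keeping only the nonempty sets $N_s$. There are at most $m$ of them, and $1\le v_s\le K$. Let $\gamma_{st}$ be the least positive multiple of $\eps/K$ that is at least the mean of $\delta_{ij}$ over $N_s\times N_t$. Averaging (\ref{hm}) over $i\in N_s$ gives
\[
\sum_t\gamma_{st}p_tv_t\le a_\eps v_s,\qquad a_\eps=(a+\eps)(1+\eps)+\eps .
\]
So this profile costs at least $R_*(a_\eps)$.

The relative entropy of the conditioned law with respect to the original law is $\log_2(1/\pi)$. By the chain rule, it is the sum over $i\ne j$ of the expected relative entropy of the law of $\xi_{ij}$, given the preceding entries, with respect to the law of $\xi$. For $i\in N_s$ and $j\in N_t$, apply Gibbs' variational inequality to the function
\[
u\mapsto f_{\gamma_{st}}(u)-\lambda_{\gamma_{st}}|u-\hat\xi_{ij}| .
\]
By the constraint in Lemma \ref{rd}(b), the term $(i,j)$ is at least $\E'f_{\gamma_{st}}(\xi_{ij})-\lambda_{\gamma_{st}}\delta_{ij}$. Summing and using (\ref{typ}), we get
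\[
\log_2\frac1\pi\ge n^2\sum_{s,t}p_sp_t\big(R(\gamma_{st})-\eps\big)-\eps n^2\ge\big(R_*(a_\eps)-2\eps\big)n^2 .
\]
A scheme with $rn^2$ bits thus accepts $M_n$ with probability at most
\[
1-\Prob(\mathcal E)+2^{(r-R_*(a_\eps)+2\eps)n^2}.
\]
By Lemma \ref{cont}, this tends to $0$ if $\eps$ is small.

(ii) By Lemma \ref{cont} there are a profile and $\eps>0$ with
\[
\sum p_sp_tR(\gamma_{st})+\eps<r,\qquad a':=\rho\big([(\gamma_{st}+2\eps)p_t]\big)<a .
\]
Let $v$ be the Perron vector of the last matrix, scaled to have smallest entry $1$. Partition $N$ into sets $N_s$ of sizes $p_sn+O(1)$, and put $w_i=v_s$ for $i\in N_s$.

Fix one $k$ and, for each $(s,t)$, a set of codewords in $\mathbb{R}^k$ as in Lemma \ref{rd}(a) with $\delta=\gamma_{st}$. Let $L'$ bound the moduli of their entries. For $i\in N_s$, cut the off-diagonal positions of row $i$ in the columns $N_t$ into groups of $k$. Given a matrix, replace each group by its nearest codeword, and put $0$ in all remaining positions. Call this map $Y$. For large $n$ it takes at most $2^{rn^2}$ values.

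Let $\Omega$ be a matrix of independent uniform signs, independent of $\Xi$. Put
\[
Z=[z_{ij}]=\Omega\circ Y(\Omega\circ\Xi),
\]
where $\circ$ is the entrywise product. By symmetry, $\Omega\circ\Xi$ has the law of $\Xi$ and is independent of $\Omega$. As in Lemma \ref{lln}, the law of large numbers for the groups holds in all rows at once. So with high probability
\begin{equation}\label{test}
\Xi\mbox{ is $L$-bounded},\qquad\frac1n\sum_j|\xi_{ij}-z_{ij}|w_j\le a'w_i\quad(i\in N).
\end{equation}
A product $z_{ij}z_{i'j}z_{i'j'}z_{ij'}$ has mean zero unless $i=i'$ or $j=j'$. Therefore
\[
\E\|Z\|_2^4\le\E\,{\rm tr}\big((ZZ^T)^2\big)\le2L'^4n^3 .
\]
For any fixed $\eta\in(0,1)$, we thus also have $\|Z\|_2\le\eta n$ with high probability. By averaging, we can fix $\Omega$ for each $n$ so that both statements still hold with high probability.

For every possible value of $Z$ with $\|Z\|_2\le\eta n$, list the row test that consists of the matrices $aI+\Xi/n$ satisfying (\ref{test}). It remains to bound $\beta$ on these tests, which also proves their validity.

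Let $x$ be admissible for such a matrix, and put $X=\|x\|_\infty$. Admissibility implies
\begin{equation}\label{row}
a|x_i|\le1+a+|(\Xi x)_i|/n\qquad(i\in N).
\end{equation}
Since $\|Zx\|_2\le\eta n^{3/2}X$, the set $J=\{i:|(Zx)_i|>\sqrt\eta\,nX\}$ has at most $\eta n$ elements. Let $X'=\max_{i\notin J}|x_i|/w_i$. At an index $i$ attaining $X'$, write $\Xi=Z+(\Xi-Z)$ in (\ref{row}). Estimate the second term by (\ref{test}) on the columns outside $J$ and by (\ref{cs}) on the columns in $J$. Since $w_i\ge1$, this gives
\[
(a-a')X'\le1+a+(1+L+L')\sqrt\eta\,X .
\]
At an index attaining $X$, (\ref{row}) and (\ref{cs}) give
\[
aX\le1+a+L\|v\|_\infty X'+L\sqrt\eta\,X .
\]
The numbers $a'$, $L$, $L'$ and $\|v\|_\infty$ do not depend on $n$ or $\eta$. For a sufficiently small $\eta$, the two inequalities therefore bound $X$ by a constant $C$ independent of $n$. Lemma \ref{adm} completes the proof.
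\end{proof}

Part (ii) shows that $\beta(M_n)$ is bounded with high probability for every $a>0$. For $a<\mu$, however, $R_*(a)>0$ by Lemma \ref{cont}. A row-wise argument with fewer than $(R_*(a)-\eps)n^2$ bits then cannot even show that $M_n$ is a $P$-matrix, while $(R_*(a)+\eps)n^2$ bits give a bound independent of $n$. The theorem counts information and makes no claim about running time.

\begin{example}
Let $\xi$ have the Laplace density $\exp(-|u|/\mu)/(2\mu)$. Then $R(\delta)=\max\{0,\log_2(\mu/\delta)\}$ \cite{Be}. For a profile in (\ref{rstar}) with Perron vector $v$, Jensen's inequality gives
\[
\log_2a\ge\sum_tp_t\log_2(\gamma_{st}v_t/v_s).
\]
Averaging over $s$ with the weights $p_s$ cancels $v$, so the cost is at least $\log_2(\mu/a)$. Hence
\[
R_*(a)=\log_2(\mu/a)\qquad(0<a\le\mu).
\]
Below the level of diagonal dominance, each halving of the diagonal costs exactly one more bit per entry.
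\end{example}

\begin{example}
Let $\xi=\pm1$ with equal probabilities. Then $R(\delta)=1-H_2(\delta/2)$ for $\delta\le1$, where $H_2$ is the binary entropy. Take $m$ equal weights, put $\gamma_{st}=1$ for $t<s$, and let $\gamma_{st}\to0$ for $t\ge s$. The spectral radius tends to $0$ and the cost tends to $(m+1)/(2m)$. Together with Lemma \ref{cont}, this gives
\[
R_*(a)\le\tfrac12\quad(a>0),\qquad\lim_{a\to0}R_*(a)=\tfrac12 .
\]
Every symmetric profile costs at least $R(a)$, which exceeds $1/2$ for $a\le1/5$ and tends to $1$ as $a\to0$. Thus both bounds in Lemma \ref{cont} are sharp. Although the law of $M_n$ singles out no ordering, as $a\to0$ it is asymptotically optimal to impose one, as the Nekrasov recursion does: the upper triangle is disclosed, and the lower triangle is controlled through its moduli alone.
\end{example}

\end{document}
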